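# Efron's monotonicity property for copulas with log-concave margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Efron's theorem, two independent log-concave variables increase stochastically with their sum. We ask which copulas can replace independence when the log-concave margins remain arbitrary. First we prove a criterion that applies where the Hessian condition of Saumard and Wellner fails. It extends Efron's theorem to the Morgenstern copulas with parameter in $[0,1]$, the Frank copulas with parameter in $[0,2]$, and the Clayton–Oakes copulas with parameter in $[1/2,1]\cup[100,\infty)$. Then we construct counterexamples. For every Gaussian copula with $0<|\rho|<1$ there are log-concave margins for which even $\mathbb E[X\mid X+Y=s]$ fails to be nondecreasing. Efron's theorem also fails for Frank parameters at least $6$, and for Clayton–Oakes parameters close to $0$ or in $(1,3]$.

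## 1. Introduction: monotonicity for all margins

A pair $(X,Y)$ with sum $S=X+Y$ has the *monotonicity property* if $\mathbb E[\Psi(X,Y)\mid S]$ is a nondecreasing function of $S$ whenever $\Psi$ is coordinatewise nondecreasing and $\Psi(X,Y)$ is integrable. Efron (1965) proved that independent variables with log-concave densities have this property. He also showed that it suffices to check that

$$S_X(x;s)=\mathbb P[X>x\mid S=s]\quad\text{and}\quad S_Y(y;s)=\mathbb P[Y>y\mid S=s]$$

are nondecreasing in $s$; see Proposition 1.1 of Saumard and Wellner (2018).

For a dependent pair with density $h=e^{-\varphi}$, Saumard and Wellner obtained, under domination assumptions, the sufficient condition

$$\partial^2_{22}\varphi-\partial^2_{12}\varphi\ge0,\qquad \partial^2_{11}\varphi-\partial^2_{12}\varphi\ge0. \tag{1.1}$$

They applied it to the Gaussian copula with Gaussian margins, and to three families with uniform margins:

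$$
\begin{aligned}
&\text{Morgenstern:}&& C(u,v)=uv\{1+\theta(1-u)(1-v)\},&&|\theta|\le1,\\
&\text{Frank:}&& C(u,v)=-\frac1\alpha\log\Big\{1-\frac{(1-e^{-\alpha u})(1-e^{-\alpha v})}{1-e^{-\alpha}}\Big\},&&\alpha\in\mathbb R,\\
&\text{Clayton–Oakes:}&& C(u,v)=(u^{-\theta}+v^{-\theta}-1)^{-1/\theta},&&\theta>0.
\end{aligned}
$$

Their Frank parameter is $e^{-\alpha}$, and $\alpha=0$ means independence. In these four examples they found monotonicity for $\rho\ge0$, $\theta\ge0$, $\alpha\ge0$ and $1/2\le\theta\le1$ respectively.

In each example the shape of the margins is fixed, whereas Efron's theorem allows any log-concave margins. Call $C$ an *Efron copula* if every pair with copula $C$ and log-concave marginal densities has the monotonicity property. Our main result shows how far the four examples extend to this generality.

**Theorem 1.1.**

**(i)** *The Gaussian copula with correlation $\rho\in(-1,1)$ is an Efron copula if and only if $\rho=0$. For each $\rho\ne0$ there are compactly supported log-concave margins for which $\mathbb E[X\mid S=s]$ is not nondecreasing.*

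**(ii)** *The Morgenstern copula is an Efron copula if and only if $0\le\theta\le1$.*

**(iii)** *The Frank copula is an Efron copula if $0\le\alpha\le2$. It is not one if $\alpha<0$ or $\alpha\ge6$.*

**(iv)** *The Clayton–Oakes copula is an Efron copula if $1/2\le\theta\le1$ or $\theta\ge100$. It is not one if $1<\theta\le3$, or if $0<\theta<\theta_0$ for some constant $\theta_0>0$.*

So the Morgenstern and Clayton–Oakes ranges of Saumard and Wellner hold for all log-concave margins, and the Clayton–Oakes range then stops exactly at their endpoint $\theta=1$. Only a bounded part of their Frank range survives, and no dependent Gaussian copula does. The good Clayton–Oakes parameters do not form an interval. We leave undecided the Frank parameters in $(2,6)$ and the Clayton–Oakes parameters in $[\theta_0,1/2)\cup(3,100)$.

The positive statements follow from Theorem 3.1, a criterion involving only the copula. The negative statements are proved in Section 4. The Gaussian obstruction is a general fact about tails, and it also excludes all extreme-value copulas with a differentiable Pickands function, apart from independence. Section 2 collects two identities, whose proofs are in Section 5.

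Dependent pairs have also been studied by Pellerey and Navarro (2022), in both the stochastic and the likelihood ratio order, and by Ortega-Jiménez, Pellerey, Sordo and Suárez-Llorens (2023), who give conditions under specified copulas. As far as we know, no absolutely continuous copula other than independence was known to be an Efron copula. Condition (1.1) expresses monotonicity in the likelihood ratio order. Proposition 3.1 shows that this stronger monotonicity fails, for suitable margins, under every dependent copula in the positive part of Theorem 1.1.

The question has two applications. In the measurement error model of Hwang and Stefanski (1994), the regression of a response on the observed covariate is $\mathbb E[\Psi(X)\mid X+Y=s]$, where $X$ is the true covariate, $Y$ the error, and $\Psi$ the true regression function. With log-concave margins, an Efron copula preserves monotonicity of $\Psi$. A Gaussian copula can destroy it even for linear $\Psi$ and arbitrarily small $\rho>0$.

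In conditional mean risk sharing (Denuit and Dhaene, 2012), monotonicity of $\mathbb E[X\mid S]$ is the no-sabotage condition; see Denuit, Ortega-Jiménez and Robert (2024) for dependent losses. Since the margins in (i) can be translated, the counterexample applies to nonnegative losses.

**Remark 1.1.** The monotonicity property is equivalent to

$$\mathbb E[\Psi(X,Y)\mid S\in J]\le\mathbb E[\Psi(X,Y)\mid S\in J'] \tag{1.2}$$

for all bounded continuous nondecreasing $\Psi$ and all intervals $J<J'$ of positive probability. Indeed, (1.2) is a stochastic ordering, so it extends to integrable nondecreasing $\Psi$. Martingale convergence along dyadic partitions then gives the property. In particular, the property passes to weak limits whose sum has no atoms.

## 2. Identities along a line

We write $\bar u=1-u$, and subscripts $u,v$ denote partial derivatives. A copula is *regular* if it has a positive smooth density $c=e^\ell$ on $(0,1)^2$ such that $u\bar u\,\ell_u$ and $v\bar v\,\ell_v$ are bounded.

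A log-concave density $f$ is *regular* if it is positive and smooth on $\mathbb R$ and $f'/f$ is bounded. Convolution with narrow logistic densities shows that every log-concave density is a weak limit of regular ones.

In this section the copula and the marginal densities $f,g$ are regular, with distribution functions $F,G$. Thus

$$h(x,y)=f(x)g(y)\,c(u,v),\qquad u=F(x),\quad v=G(y).$$

Log-concavity of $g$ is equivalent to concavity of $g\circ G^{-1}$, whose derivative at $v$ is $g'(y)/g(y)$ (Bobkov, 1996). Since this concave function is positive,

$$-\frac f{\bar u}\le\frac{f'}f\le\frac fu,\qquad -\frac g{\bar v}\le\frac{g'}g\le\frac gv. \tag{2.1}$$

Moreover, if $v_0=G(y_0)$, $g_0=g(y_0)$ and $\gamma=g'(y_0)/g_0^2$, then

$$\frac{g'(y)}{g(y)}\ge\gamma g_0,\qquad g(y)\le g_0\{1-\gamma(v_0-v)\}\qquad\text{for }y\le y_0. \tag{2.2}$$

Fix $s$ and evaluate all functions on the line $y=s-x$. Put

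$$H(x)=h(x,s-x),\qquad w(x)=\partial_s\log h(x,s-x)=\frac{g'}g+g\,\ell_v.$$

The first identity is the derivative formula underlying Theorem 3.1 of Saumard and Wellner (2018), before it is rewritten with a covariance kernel.

**Proposition 2.1.** *The function $w$ is bounded, and $H$ is integrable and vanishes at $\pm\infty$. With $f_S(s)=\int H$ and $\sigma=\int wH/\int H$,*

$$\partial_sS_X(x;s)=\frac1{f_S(s)}\int_x^\infty(w-\sigma)H. \tag{2.3}$$

*Furthermore,*

$$w'=\partial^2_{22}\varphi-\partial^2_{12}\varphi=-(\log g)''+fg\,\ell_{uv}-g'\ell_v-g^2\ell_{vv}. \tag{2.4}$$

Condition (1.1) makes $w$ nondecreasing, and then (2.3) is nonnegative. When $w$ is not monotone, we add a total derivative to the integrand, as in the classical calibration method. The next identity chooses this derivative so that (2.1) and (2.2) can eliminate the margins.

**Proposition 2.2.** *Let $\zeta>0$ and $j\ge1$ be $C^1$ functions on an open set $D\subset(0,1)^2$, with*

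$$(c\zeta)_u+c_v=0. \tag{2.5}$$

*Define*

$$R_0=-(j-1)\ell_v-\frac{j_v}j,\qquad R_1=-(j-1)\ell_v+(j\zeta)_u+\frac{j\zeta}{\bar u}+\frac{\zeta_v}\zeta.$$

*Where $(F(x),G(s-x))\in D$, set $t=f/(f+j\zeta g)$ and $\chi=(1-t)/j$. Then*

$$w+\frac{(\chi H)'}H=\chi(1-t)\Big(\frac{f'}f+\frac f{\bar u}\Big)+\{1-\chi(1+t)\}\frac{g'}g-\chi g\,\{(1-t)R_0+tR_1\}. \tag{2.6}$$

One solution of (2.5) is $\zeta=-C_{vv}/c$. If $(U,V)$ has distribution $C$, this is the speed at which the conditional quantiles of $U$ given $V=v$ move with $v$.

## 3. The monotonicity property for arbitrary log-concave margins

### 3.1. A general criterion

Formula (2.4) locates the possible failures of (1.1). Call a triple $(u_0,v_0,\gamma)$ *critical* if

$$-1/\bar v_0\le\gamma\le1/v_0\qquad\text{and}\qquad(\gamma\ell_v+\ell_{vv})(u_0,v_0)>0.$$

Its *reflection* $(\bar u_0,\bar v_0,-\gamma)$ is then critical for the survival copula, which has density $c(\bar u,\bar v)$.

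Put $\beta=-\ell_v(u_0,v_0)$. A *barrier* for the triple consists of a number $u_1\in(u_0,1]$ and functions $\zeta,j$ as in Proposition 2.2 on $D=(u_0,u_1)\times(0,v_0)$, satisfying two conditions.

**B1:** For all $(u,v)\in D$ and $t\in[0,1]$,

$$\beta\ge\frac{1-t}j\Big\{(1+t)\gamma+\{1-\gamma(v_0-v)\}\,[(1-t)R_0+tR_1]^+\Big\}. \tag{3.1}$$

**B2:** If $u_1<1$, then $\zeta$ extends continuously by $0$ to $\{u_1\}\times(0,v_0)$, and $\ell_v\ge0$ for $u\ge u_1$.

Note that B1 with $t=1$ gives $\beta\ge0$.

**Theorem 3.1.** *Let $C$ be a regular copula with $C(u,v)=C(v,u)$ and $\ell_{uv}>0$. Suppose that, for every critical triple, either the triple has a barrier or its reflection has one for the survival copula. Then $C$ is an Efron copula.*

*Proof.* By Remark 1.1 we may assume that the margins are regular. By symmetry it suffices to prove that $\partial_sS_X\ge0$.

Suppose this fails for some $s$. The function of $x$ in (2.3) vanishes at $\pm\infty$, so it attains a negative minimum at some $x_0$. Hence

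$$w(x_0)=\sigma,\qquad w'(x_0)\le0,\qquad\int_{x_0}^\infty\{w-w(x_0)\}H<0. \tag{3.2}$$

Let $u_0=F(x_0)$, and define $v_0,g_0,\gamma$ from $y_0=s-x_0$ as in (2.2). By (2.1), (2.4) and $\ell_{uv}>0$, the triple $(u_0,v_0,\gamma)$ is critical.

Replacing $(X,Y,x,s)$ by $(-X,-Y,-x,-s)$ leaves the derivative in (2.3) unchanged and reflects the triple. We may therefore assume that the triple itself has a barrier.

Put $x_1=F^{-1}(u_1)\le\infty$. We have $w(x_0)=g_0(\gamma-\beta)$ and $\chi(1+t)\le1$. On $(x_0,x_1)$, relations (2.6), (2.1) and (2.2) give

$$w-w(x_0)+\frac{(\chi H)'}H\ge g_0\Big(\beta-\chi(1+t)\gamma-\chi\{1-\gamma(v_0-v)\}[(1-t)R_0+tR_1]^+\Big).$$

The right side is nonnegative by B1. Also $\chi H\ge0$, and $\chi H\to0$ as $x\uparrow x_1$. The latter follows from B2 if $x_1<\infty$, and from $\chi\le1$ otherwise. Multiplying by $H$ and integrating, we get

$$\int_{x_0}^{x_1}\{w-w(x_0)\}H\ge0.$$

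For $x>x_1$, B2 gives $w\ge g'/g\ge\gamma g_0\ge w(x_0)$. This contradicts (3.2). ∎

### 3.2. The Hessian condition revisited

The pointwise condition cannot replace Theorem 3.1 in any of our examples.

**Proposition 3.1.** *Let $C$ be a regular copula other than independence, with $\liminf_{v\to1}c(u,v)>0$ for every $u\in(0,1)$. Then (1.1) fails when $Y$ is standard exponential and $X$ is uniform on a suitable interval.*

*Proof.* If $X$ is uniform on $[0,L]$, then

$$\partial^2_{22}\varphi-\partial^2_{12}\varphi=L^{-1}e^{-y}\ell_{uv}-\frac{\partial^2}{\partial y^2}\,\ell(u,1-e^{-y}).$$

Suppose this is nonnegative for all $L$. Then $y\mapsto\ell(u,1-e^{-y})$ is concave. It is bounded below at infinity, so it is nondecreasing. Since $\int_0^1c(u,v)\,du=1$ for almost every $v$, the density cannot depend on $v$. Thus $c\equiv1$. ∎

### 3.3. Examples

We now prove the positive statements of Theorem 1.1. All three families are symmetric. The Morgenstern and Frank copulas equal their survival copulas; see Nelsen (2006). When $j=1$ we have

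$$R_0=0,\qquad R_1=\zeta_u+\zeta/\bar u+\zeta_v/\zeta.$$

#### 3.3.1. Morgenstern copula

Let $0<\theta\le1$, $a=1-2u$ and $b=1-2v$. Then

$$c=1+\theta ab,\qquad \ell_v=-\frac{2\theta a}c,\qquad \ell_{vv}=-\ell_v^2,\qquad \ell_{uv}=\frac{4\theta}{c^2}>0.$$

The density is positive and affine in each variable, so the copula is regular.

A critical triple satisfies $\gamma\ell_v>\ell_v^2$. After a reflection we may assume that $\lambda:=-\gamma>\beta>0$. Then $a_0=1-2u_0>0$. Take

$$u_1=1-u_0,\qquad j=1,\qquad\zeta=\frac{\theta(a_0^2-a^2)}{2c}.$$

Equation (2.5) and B2 hold. Write $c_0=c(u_0,v)\le2$. Using $\theta b/c\le1/(1+a)$ and $a_0+a\le1+a$, we find

$$
\begin{aligned}
R_1&=\frac{4\theta a}c+\frac{\theta(a_0^2-a^2)}c\Big(\frac{\theta b}c+\frac1{1+a}\Big)\\
&\le\frac{4\theta a}c+\frac{2\theta(a_0-a)}c\le\frac{4\theta a}c+\frac{4\theta(a_0-a)}{c\,c_0}=\frac{4\theta a_0}{c_0}.
\end{aligned}
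$$

On the other hand,

$$1+\lambda(v_0-v)\le\lambda\Big(\frac1\beta+v_0-v\Big)=\frac{\lambda c_0}{2\theta a_0}.$$

The right side of (3.1) is therefore at most $(1-t)\{-(1+t)\lambda+2t\lambda\}\le0$, and B1 holds.

#### 3.3.2. Frank copula

Let $\alpha>0$ and $q=C_v$. Differentiation gives

$$\frac q{1-q}=e^{-\alpha v}\,\frac{1-e^{-\alpha u}}{e^{-\alpha u}-e^{-\alpha}}.$$

It follows that

$$q_v=-\alpha q\bar q,\qquad c=q_u=\frac{\alpha q\bar q}{\zeta(u)},\qquad \zeta(u)=\frac{(1-e^{-\alpha u})(1-e^{-\alpha\bar u})}{1-e^{-\alpha}}. \tag{3.3}$$

Hence $\ell_v=\alpha(2q-1)$, $\ell_{uv}=2\alpha c>0$ and $\ell_{vv}=-(\alpha^2-\ell_v^2)/2$. The copula is regular, and $\zeta$ solves (2.5). With $u_1=1$ and $j=1$,

$$R_1=\zeta'+\frac\zeta{\bar u}\le\alpha\,\frac{(e^{-\alpha u}-e^{-\alpha\bar u})+(1-e^{-\alpha u})}{1-e^{-\alpha}}\le\alpha.$$

After a reflection, a critical triple has $\beta>0$, $\lambda:=-\gamma>0$ and $2\lambda\beta+\beta^2>\alpha^2$. If $\alpha\le2$, the right side of (3.1) is at most

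$$(1-t)\{-(1+t)\lambda+t\alpha(1+\lambda)\}\le t(1-t)\alpha-(1-t)^2\lambda.$$

Condition B1 now follows from

$$\beta+(1-t)^2\lambda\ge t^2\beta+(1-t)^2(\beta+\lambda)\ge2t(1-t)\sqrt{\beta^2+\beta\lambda}\ge t(1-t)\alpha.$$

#### 3.3.3. Clayton–Oakes copula

Put $\omega=\{1+(u^{-\theta}-1)v^\theta\}^{-1}$ and $\xi=u(1-u^\theta)$. Then

$$C_v=\omega^{1+1/\theta},\qquad \xi\omega_u=-v\omega_v=\theta\omega\bar\omega,\qquad \psi:=v\ell_v=\theta-(1+2\theta)\bar\omega. \tag{3.4}$$

So the copula is regular and $\ell_{uv}>0$. We take $u_1=1$ and $\zeta=-C_{vv}/c=\xi/v$. Writing $j=1+\eta$, we have

$$vR_0=-\eta\psi-\frac{v\eta_v}{1+\eta},\qquad vR_1=\delta+\eta(1+\delta-\psi)+\xi\eta_u, \tag{3.5}$$

where

$$\delta=\xi'+\frac\xi{\bar u}-1=\frac{u(1-u^\theta)}{1-u}-(1+\theta)u^\theta.$$

For a critical triple, set $b=v_0\beta$ and $\kappa=v_0\gamma\le1$. By (3.4), criticality gives

$$(1-\kappa)b>\theta(1+2\theta)\omega\bar\omega=\frac\theta{1+2\theta}\{\theta(1+\theta)+b(1-b)\}, \tag{3.6}$$

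with $\omega$ evaluated at $(u_0,v_0)$. In particular $b>0$ and $\kappa<1$.

*The case $1/2\le\theta\le1$.* Take $\eta=0$. Since $\theta\le1$, we have $\delta\le u-u^\theta\le0$, so $R_1\le0$. Thus B1 holds provided $b\ge\kappa$.

If $b<\kappa$, the left side of (3.6) is less than $b(1-b)$. Rearranging gives $b(1-b)>\theta^2\ge1/4$, which is impossible.

*The case $\theta\ge100$.* Let $v_*=\theta/(\theta-1)$. From (3.6),

$$(1+1/\theta)(b+1-\kappa)^2\ge b^2+(2+1/\theta)(1-\kappa)b>\theta(1+\theta).$$

Hence $b-\kappa>\theta-1$, and so $\beta-\gamma>1/(v_*-v_0)$. It is enough to find $\eta\ge0$ with

$$R_0\le\frac1{v_*-v},\qquad R_1\le\frac2{v_*-v}. \tag{3.7}$$

Indeed, the right side of (3.1) is then at most

$$\frac{1-t^2}j\cdot\frac{1+\gamma(v_*-v_0)}{v_*-v}\le\Big(\gamma+\frac1{v_*-v_0}\Big)^+\le\beta.$$

We choose

$$r=\frac v{v_*-v},\qquad N=\bar\omega^{-1/\theta},\qquad \eta=Br(N-1),\qquad B=0.465.$$

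First we bound $\delta$. With $z=-\theta\log u$ we have $\bar u/u\ge z/\theta$, so

$$\delta/\theta\le(1-e^{-z})/z-e^{-z}.$$

The right side is largest at the unique positive root of $e^z=1+z+z^2$, where it equals $z/(1+z+z^2)$. This root exceeds $1.77$, so $\delta\le0.3\,\theta$. Also $\delta\bar u/u\le1$. Therefore both $1+\delta$ and $\delta/u$ are at most $0.31\,\theta$.

Since $N\ge\max(1,u/v)$,

$$\frac\delta r\le\frac{\delta^+}u(v_*N-u)\le1+0.31\,\theta(v_*N-1)\le1.314+0.314\,\theta(N-1). \tag{3.8}$$

Next consider

$$K=\omega+(1+2\theta)(N-1)\bar\omega=1+(1+2\theta)\bar\omega^{1-1/\theta}-(2+2\theta)\bar\omega.$$

This is concave in $\bar\omega$, and largest when $\bar\omega^{1/\theta}=(1-\frac1\theta)(1-\frac1{2+2\theta})$. Hence

$$K\le1+\frac{2+2\theta}{\theta-1}\exp\Big(-1-\frac\theta{2+2\theta}\Big)\le1.46.$$

By (3.4), $\xi N_u=-vN_v=\omega N$. Thus $\xi\eta_u=Br\omega N$, and $-v\eta_v\le Br\omega N$ because $r$ is increasing. Furthermore,

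$$-\eta\psi+Br\omega N\le Br\{K-(\theta-1)(N-1)\}\le Br\{1.46-0.99\,\theta(N-1)\}.$$

Combining this with (3.5) and (3.8) gives $vR_0/r\le1.46B<1$ and

$$\frac{vR_1}r\le1.314+1.46B+(0.314-0.68B)\,\theta(N-1)<2.$$

This proves (3.7).

**Remark 3.1.** Efron's induction to more variables uses log-concavity of $X+Y$, which can fail under an Efron copula. Take the Morgenstern copula with $\theta=1$ and both densities proportional to $e^{\lambda x}$ on $[-1,1]$. For $0\le s\le2$, the function $e^{-\lambda s}f_S(s)$ is proportional to

$$k(s)=(2-s)(\cosh2\lambda+e^{\lambda s})-2\lambda^{-1}\cosh\lambda\,(e^\lambda-e^{\lambda(s-1)}).$$

As $\lambda\downarrow0$ we have $k(0)\sim4\lambda^2/3$, $k'(0)=O(\lambda^3)$ and $k''(0)\sim2\lambda^3$. So for small $\lambda>0$, the density $f_S$ is strictly log-convex just to the right of $0$.

## 4. Counterexamples to the monotonicity property

### 4.1. Negative dependence

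Let $(U,V)$ have distribution $C$. If $\mathbb E[U\mid\varepsilon U+V]$ is nondecreasing for every $\varepsilon>0$, then letting $\varepsilon\to0$ in (1.2) shows that $\mathbb E[U\mid V]$ is nondecreasing. Hence $\operatorname{Cov}(U,V)\ge0$.

For negative parameters, the Gaussian, Morgenstern and Frank copulas satisfy $C(u,v)<uv$ on $(0,1)^2$. Hoeffding's identity $\operatorname{Cov}(U,V)=\iint\{C(u,v)-uv\}\,du\,dv$ then makes the covariance negative. This proves Theorem 1.1 for negative parameters, using uniform margins of different lengths.

**Remark 4.1.** The lengths matter. With standard uniform margins, the Morgenstern copula has the monotonicity property also for $-1\le\theta<0$. For $0<x<s\le1$,

$$\mathbb P[X\le x\mid S=s]=\frac{x\{(1+\theta-\frac43\theta x^2)/s-2\theta(1-x)\}}{1+\theta(1-2s+\frac23s^2)}.$$

The numerator decreases with $s$ and the denominator increases. The range $1\le s<2$ follows by reflection. Thus the "only if" in Section 3.3.2 of Saumard and Wellner (2018) is valid for condition (1.1), but not for the property itself with those margins.

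### 4.2. Intermediate tail dependence

The next hypothesis describes a joint tail strictly between independence and tail dependence, of the kind studied by Ledford and Tawn (1997) and Hua and Joe (2011).

**Theorem 4.1.** *Let $C_n$ be copulas, let $\varepsilon_n,\delta_n\to0$ with $C_n(\varepsilon_n,\delta_n)>0$, and suppose that for some $p\in(0,1)$,*

$$\frac{C_n(\varepsilon_nu,\delta_nv)}{C_n(\varepsilon_n,\delta_n)}\longrightarrow(uv)^p\qquad\text{for all }u,v>0. \tag{4.1}$$

*Then there is $L>0$ with the following property. Let $(X,Y)$ have copula $C_n$ and log-concave marginal densities*

$$\varepsilon_n\min(e^x,1)\ \text{ on }[-L,x_n],\qquad \delta_ne^y\ \text{ on }[0,y_n],$$

*where $x_n,y_n$ make the masses equal to one. For all large $n$, $\mathbb E[X\mid S=s]$ is not nondecreasing.*

*Proof.* Let $F_L(x)=\int_{-L}^x\min(e^r,1)\,dr$ for $x\ge-L$, and let $B(y)=(e^y-1)_+^p$. Divide the law of $(X,Y)$ by $C_n(\varepsilon_n,\delta_n)$. By (4.1), the resulting distribution functions converge to $F_L(x)^pB(y)$.

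All these measures live on $[-L,\infty)\times[0,\infty)$, where the set $\{x+y\in J\}$ is bounded for bounded $J$. So the conditional means given $S\in J$ converge. It suffices to show that the conditional mean $M(s)$ of the limit measure, which is continuous for $s>-L$, is not nondecreasing.

Write $B'(y)=pe^{py}k(y)$, where $k(y)=(1-e^{-y})^{p-1}\mathbf 1_{\{y>0\}}$. In the limit, the conditional law of $x$ given $x+y=s$ is proportional to

$$k(s-x)\,\nu_L(dx),\qquad \nu_L(dx)=e^{-px}\,d(F_L^p)(x).$$

The measure $\nu_L$ has density $p\,k(L+x)$ on $(-L,0)$ and an exponentially decaying density on $(0,\infty)$. Let $m_L$ be its barycentre. The function $k-1$ is integrable on $(0,\infty)$ and is $O(e^{-y})$ at infinity. Therefore $M(s)\to m_L$ as $s\to\infty$, and we only need one $s$ with $M(s)>m_L$.

The difference $M(s)-m_L$ has the sign of

$$T_L(s)=\int(x-m_L)\{k(s-x)-1\}\,\nu_L(dx).$$

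Fix $s>0$ and let $L\to\infty$. The mass of $\nu_L$ is $pL+O(1)$, and its first moment is at most $-pL^2/2+O(1)$. Thus $m_L\to-\infty$.

On the negative half-line, $k(s-x)-1=O(e^x)$, while the masses that $\nu_L$ gives to unit intervals are bounded uniformly in $L$. Hence

$$\frac{T_L(s)}{|m_L|}\longrightarrow T(s)=\int\{k(s-x)-1\}e^{-px}a(x)\,dx,\qquad a(x)=\begin{cases}pe^{px},&x\le0,\\p(1+x)^{p-1},&x>0.\end{cases}$$

Let $\Delta(y)=e^{py}-B(y)$. This function is positive and absolutely continuous. It equals $e^{py}$ for $y\le0$ and is at most $e^{-(1-p)y}$ for $y>0$. Integration by parts gives

$$pe^{ps}T(s)=-\int a'(x)\Delta(s-x)\,dx.$$

Since $a'<0$ on $(0,\infty)$, we obtain a lower bound by keeping only $[s,s+1]$ and $(-\infty,0)$:

$$pe^{ps}T(s)\ge p(1-p)e^{-1}(2+s)^{p-2}-p^2e^{-(1-p)s}.$$

The right side is positive for large $s$. Fix such an $s$, and then take $L$ so large that $T_L(s)>0$. ∎

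**Corollary 4.1.** *For each of the following copulas there are compactly supported log-concave margins such that $\mathbb E[X\mid S=s]$ is not nondecreasing:*

*(a) the Gaussian copula with $0<\rho<1$;*

*(b) the Clayton–Oakes copula with $\theta$ sufficiently small;*

*(c) any extreme-value copula whose Pickands function is differentiable on $(0,1)$ and not identically $1$.*

*Proof.* (a) Let $\Sigma$ be the correlation matrix and $z=(x,y)$. The bivariate normal density at $(-n+x/n,-n+y/n)$, divided by its value at $(-n,-n)$, is

$$\exp\Big\{\frac{x+y}{1+\rho}-\frac{z^\top\Sigma^{-1}z}{2n^2}\Big\}.$$

Take $\varepsilon_n=\delta_n=\Phi(-n)$. Mills' ratio gives $\Phi^{-1}(\varepsilon_nu)=-n+(\log u+o(1))/n$. Dominated convergence yields (4.1) with $p=1/(1+\rho)$.

(b) Along any sequence $\theta\to0$, take $\varepsilon=\delta=2^{-1/\theta}$. The ratio in (4.1) is $\{(2u^{-\theta}+2v^{-\theta}-1)/3\}^{-1/\theta}$, which tends to $(uv)^{2/3}$.

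(c) Here $-\log C(e^{-x},e^{-y})=(x+y)A(y/(x+y))$. The Pickands function $A$ attains its minimum $p\in[1/2,1)$ at some $t_0\in(0,1)$. The homogeneous function on the right has gradient $(p,p)$ at $(1-t_0,t_0)$. So (4.1) holds with $\varepsilon_n=e^{-n(1-t_0)}$ and $\delta_n=e^{-nt_0}$. ∎

### 4.3. An exponential margin

The remaining counterexamples use a second necessary condition.

**Proposition 4.1.** *Let $C$ be a regular Efron copula with $\ell_v$ bounded on $(0,1)\times[1/2,1)$. If $(X,Y)$ has copula $C$, with $X$ log-concave and $Y$ standard exponential, then $e^sf_S(s)$ has a nondecreasing version.*

*Proof.* First let $f$ be regular. For $x<s$,

$$\mathbb P[X\le x\mid S=s]=\frac1{e^sf_S(s)}\int_{-\infty}^xf(r)e^r\,c(F(r),1-e^{r-s})\,dr.$$

Outside one null set of values of $s$, the left side is nonincreasing in $s$ for every rational $x$. For $s<s'$, the ratio of the two integrals tends to $1$ as $x\to-\infty$, because $\ell_v$ is bounded. Hence $e^sf_S(s)\le e^{s'}f_S(s')$.

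This conclusion says that $\mathbb E[e^S\phi(S-r)]$ is nondecreasing in $r$ for every continuous, compactly supported $\phi\ge0$. It therefore passes to weak limits, which covers all log-concave $f$. ∎

#### 4.3.1. Frank copula with $\alpha\ge6$

Suppose this is an Efron copula. Let $Q(u)=-\log(1+\eta-u)$ with $\eta>0$. Then $X=\varepsilon Q(U)$ has a truncated exponential law. For fixed $s>0$ and small $\varepsilon>0$,

$$e^sf_S(s)=\int_0^1e^{\varepsilon Q}c(u,1-e^{\varepsilon Q-s})\,du.$$

The density $c$ is smooth on the closed square. Differentiating in $s$ and using Proposition 4.1, we obtain

$$\int_0^1e^{2\varepsilon Q}c_v(u,1-e^{\varepsilon Q-s})\,du\ge0.$$

This integral vanishes at $\varepsilon=0$, so its derivative in $\varepsilon$ there is nonnegative. Letting $s\to0$ in that derivative gives

$$\int_0^1Q(u)\,(2c_v-c_{vv})(u,0)\,du\ge0.$$

Now integrate by parts using (3.3), and let $\eta\to0$. With $q=q(u,0)=(1-e^{-\alpha u})/(1-e^{-\alpha})$, the result is

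$$0\le\int_0^1\frac{q\bar q}{\bar u}(2+\alpha-2\alpha q)\,du=\int_0^1m(q)\,q(2+\alpha-2\alpha q)\,dq,\qquad m(q)=\frac{1-e^{-\alpha\bar u}}{\alpha\bar u}.$$

The weight $m$ is positive and strictly increasing in $q$. The other factor changes sign from positive to negative at $q_*=1/2+1/\alpha$. So the last integral is strictly less than

$$m(q_*)\int_0^1q(2+\alpha-2\alpha q)\,dq=m(q_*)(1-\alpha/6)\le0,$$

a contradiction.

#### 4.3.2. Clayton–Oakes copula with $1<\theta\le3$

By (3.4) we may write $U=VW\{1+(VW)^\theta\}^{-1/\theta}$, where $W$ is independent of $V$ and

$$\mathbb P[W\le r]=(1+r^{-\theta})^{-1-1/\theta}.$$

Take the exponential variables $X=-\varepsilon\log(1-U)$ and $Y=-\log(1-V)$, with $\varepsilon\in(0,1)$ fixed.

Given $W$, the sum $S$ is increasing in $V$. Let $v_s$ be the value of $V$ at which it equals $s$. As $s\to0$, both $v_s$ and $v_sW$ are $O(s)$, uniformly in $W$. Since $\theta>1$, we have $U=VW+o((VW)^2)$, and so

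$$s=v_s(1+\varepsilon W)+\tfrac12v_s^2(1+\varepsilon W^2)+o(s^2)$$

uniformly in $W$. Put $\tau=1/(1+\varepsilon W)$, and note that $\tau^2(1+\varepsilon W^2)$ is bounded. Solving for $v_s$ and averaging gives

$$\mathbb P[S\le s]=s\,\mathbb E\tau-\tfrac12s^2\,\mathbb E[\tau^3(1+\varepsilon W^2)]+o(s^2).$$

If $C$ is an Efron copula, then $e^sf_S(s)$ is nondecreasing, and its limit at $0+$ must be $\mathbb E\tau$. Hence $\mathbb P[S\le s]\ge(1-e^{-s})\,\mathbb E\tau$. Comparing second-order terms yields

$$(1-\varepsilon)\,\mathbb E[\tau^3W^2]\le2\,\mathbb E[\tau^3W].$$

Letting $\varepsilon\to0$, we obtain the necessary condition $\mathbb EW^2\le2\,\mathbb EW$.

With $z=1/\theta$, a beta integral gives

$$\mathbb EW^k=\frac{\Gamma(1-kz)\,\Gamma(1+(k+1)z)}{\Gamma(1+z)}\qquad(0<k<\theta),$$

and $\mathbb EW^k=\infty$ for $k\ge\theta$. The necessary condition thus fails for $1<\theta\le2$. For $2<\theta\le3$,

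$$\frac{\mathbb EW^2}{\mathbb EW}=\frac{\Gamma(1-2z)\Gamma(1+3z)}{\Gamma(1-z)\Gamma(1+2z)}.$$

This ratio increases with $z$, because $\Gamma'/\Gamma$ is increasing. At $z=1/3$ it equals $3\Gamma(1/3)/\{2\Gamma(2/3)^2\}=2.19\ldots>2$. The condition fails again, and Theorem 1.1 is proved.

## 5. Proofs for Section 2

*Proof of Proposition 2.1.* If $|f'|\le Mf$, then integration gives $f\le M\min(F,1-F)$. The same holds for $g$. Since the copula is regular, $f\ell_u$ and $g\ell_v$ are bounded. Thus $\log h$ is Lipschitz on $\mathbb R^2$, and $w$ is bounded.

The values of $h$ at points within distance one are therefore comparable. As $h$ is integrable over the strip $|x+y-s|\le1$, the function $H$ is integrable. It tends to zero because $\log H$ is Lipschitz.

For $|s'-s|\le1$, both $h(x,s'-x)$ and its derivative in $s'$ are dominated by a multiple of $H(x)$. We may thus differentiate $S_X(x;s)=\int_x^\infty H\big/\int H$ under the integral signs, which gives (2.3). Formula (2.4) follows from $du/dx=f$, $dv/dx=-g$ and $dy/dx=-1$. ∎

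*Proof of Proposition 2.2.* Along the line, $d/dx$ acts on functions of $(u,v)$ as $f\partial_u-g\partial_v$. Since $(1-t)/t=j\zeta g/f$,

$$\frac{\chi'}\chi=-t\Big(\frac{f'}f+\frac{g'}g\Big)+t\,\frac{f\zeta_u-g\zeta_v}\zeta-(1-t)\frac{fj_u-gj_v}j.$$

Also $H'/H=f'/f+f\ell_u-w$. Using $\chi f=t\zeta g$, the left side of (2.6) becomes

$$\chi(1-t)\frac{f'}f+\{1-\chi(1+t)\}\frac{g'}g+g\,E,$$

where

$$E=t\zeta\ell_u+(1-\chi)\ell_v+t^2\zeta_u-t\chi\zeta j_u-t\chi\frac{\zeta_v}\zeta+\chi(1-t)\frac{j_v}j.$$

Equation (2.5) reads $\zeta\ell_u=-\ell_v-\zeta_u$. Substituting this and $1-t=j\chi$, we get

$$E=\chi\Big\{(j-1)\ell_v-t(j\zeta)_u-t\frac{\zeta_v}\zeta+(1-t)\frac{j_v}j\Big\}=-\chi\{(1-t)R_0+tR_1\}+\frac{\chi tj\zeta}{\bar u}.$$

Finally $tj\zeta g=(1-t)f$, and (2.6) follows. ∎
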